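# Recursive estimation of possibly misspecified MA(1) models: A direct proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Cantor and Findley (2006) on the convergence of a family of recursive estimates of a first-order moving average coefficient. The family runs from Pseudolinear Regression (PLR) to Recursive Maximum Likelihood (RML$_2$), and the model need not be correct. A comparison with filters frozen at a single parameter value shows that the estimates cannot keep oscillating, and also identifies their limit. No Robbins-Monro convergence theorem is used, and probability enters only through a strong law for lagged products of the innovations. The estimates are shown to converge to a single point whether or not the data are ARMA.

*AMS subject classifications:* primary 62M10; secondary 62L20.

*Keywords and phrases:* recursive estimation, misspecified models, PLR, RML$_2$, upcrossings.

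## 1. Introduction and overview

Suppose that the MA(1) model

$$y_t=\theta e_{t-1}+e_t,\qquad \theta\in\Theta=(-1,1),\tag{1.1}$$

is fitted to a stationary series with spectral density $g_y$, which need not be of MA(1) form. Cantor and Findley [1] study recursive estimates $\theta_t$ indexed by $\beta\in[0,1]$, with PLR at $\beta=0$ and RML$_2$ at $\beta=1$. Their main result, Theorem 4.1 of [1], says that if the estimates eventually stay in a compact subset of $\Theta$, then they approach the zeros of

$$f(\theta,\beta)=-\int_{-\pi}^{\pi}\frac{e^{i\omega}+\beta\theta}{|(1+\theta e^{i\omega})(1+\beta\theta e^{i\omega})|^2}\,g_y(\omega)\,d\omega .\tag{1.2}$$

For ARMA data it adds that they have a limit. When $\beta=1$, the zeros are the stationary points of the mean square one-step prediction error.

The proof in [1], which is the only earlier proof of the full theorem known to us, develops a method of Hannan [4, 5]. The estimate $\theta_t$ is a ratio of sample moments of time-varying filters. These moments are expanded lag by lag and replaced by spectral integrals, which produces a second sequence $\hat\theta_t$ with $\theta_t-\hat\theta_t\to0$. The second sequence obeys a Robbins-Monro recursion, and a theorem of Fradkov, as corrected by Findley [3], is applied to it. Most of the effort goes into proving $\theta_t-\hat\theta_t\to0$.

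We prove the convergence of $\theta_t$ first. The assertions about $\hat\theta_t$ then reduce to the convergence of Cesàro means. The advantage of this order is that the time-varying moments never have to be evaluated along the whole trajectory. If $\theta_t$ did not converge, it would cross a short interval around some point $c$ with $f(c,\beta)\ne0$ infinitely often in each direction. During a crossing the filters are close to those with the constant coefficient $c$, and the strong law for these excludes one of the two directions. One inequality, Proposition 4.3, makes this precise. The ancestry of these ideas is described in Section 5.

Section 2 lists the hypotheses and derives the strong law, and Section 3 recalls the algorithm. Section 4 contains the theorem, a preliminary result on the zeros of $f$ (Section 4.1), and the proof (Section 4.2).

## 2. Assumptions

Let $y_t$, $t\in\mathbb Z$, be a real, zero mean, covariance stationary series on $(\Xi,\mathcal F,P)$, and put $\mathcal F_t=\sigma(y_s,s\le t)$. The hypotheses are those of [1].

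- **(D1)** $P\{y_1\neq0\}=1$.
- **(D2)** $y_t=\sum_{j\ge0}\kappa_j\epsilon_{t-j}$, where the $\epsilon_t$ are martingale differences relative to $\mathcal F_t$, $\kappa_0=1$, $\sum|\kappa_j|<\infty$, and $\kappa(z)=\sum\kappa_jz^j$ has no zero in $|z|\le1$.
- **(D3)** $E[\epsilon_t^2\mid\mathcal F_{t-1}]=\sigma_\epsilon^2$ a.s., for a constant $\sigma_\epsilon^2$.
- **(D4)** $\sup_t|\epsilon_t|\le K$ a.s., for a constant $K<\infty$.

By (D1), $\sigma_\epsilon^2>0$. Hence $g_y(\omega)=\sigma_\epsilon^2|\kappa(e^{i\omega})|^2/2\pi$ is continuous, even and strictly positive. In particular, (1.2) is real, and $e^{i\omega}$ may be replaced by $\cos\omega$ in its numerator.

For each $k\ge0$, the variables $d_t=\epsilon_t\epsilon_{t-k}-\sigma_\epsilon^2\mathbf 1_{\{k=0\}}$ are bounded martingale differences. The martingale $\sum_{t=1}^n d_t/t$ is bounded in $L^2$, so it converges a.s., and Kronecker's lemma [12, Chapter 12] gives

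$$\frac1n\sum_{t=1}^n\epsilon_t\epsilon_{t-k}\longrightarrow\sigma_\epsilon^2\mathbf 1_{\{k=0\}}\quad\text{a.s.}\tag{2.1}$$

Let $\Xi_0$ be the event on which $y_1\ne0$, the representation in (D2) and the bound in (D4) hold for all $t$, and (2.1) holds for all $k$. It has probability one, and its definition does not involve $\beta$.

Consider $u_t=\sum_{i\ge0}a_i\epsilon_{t-i}$ and $v_t=\sum_{j\ge0}b_j\epsilon_{t-j}$ with absolutely summable real coefficients. At every point of $\Xi_0$ these sequences are bounded, and

$$\frac1n\sum_{t=1}^nu_tv_t=\sum_{i,j\ge0}a_ib_j\Big(\frac1n\sum_{t=1}^n\epsilon_{t-i}\epsilon_{t-j}\Big)\longrightarrow\sigma_\epsilon^2\sum_{j\ge0}a_jb_j=E[u_tv_t].\tag{2.2}$$

Indeed, each inner average is bounded by $K^2$ and converges by (2.1), so dominated convergence applies to the double series. Since (2.2) holds on $\Xi_0$ for all coefficient sequences at once, we may choose the coefficients after fixing the realization.

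## 3. The general recursive algorithm

Fix $\beta\in[0,1]$. Starting from $\theta_1=P_1=0$ and $e_1=x_1=\phi_1=y_1$, the algorithm computes, for $t\ge2$,

$$\theta_t=\theta_{t-1}+P_t^{-1}\phi_{t-1}e_t,\qquad P_t=P_{t-1}+\phi_{t-1}^2,\tag{3.1}$$

$$e_t=y_t-\theta_{t-1}e_{t-1},\qquad x_t=y_t-\beta\theta_{t-1}x_{t-1},\qquad\phi_t=x_t-\theta_{t-1}\phi_{t-1}.\tag{3.2}$$

Our $P_t$ is $t\bar P_t$ in the notation of [1]. On $\Xi_0$ the recursion is well defined, because $P_t\ge y_1^2>0$ for $t\ge2$. For any real $c$, (3.1) gives

$$P_t(\theta_t-c)-P_{t-1}(\theta_{t-1}-c)=\phi_{t-1}e_t+\phi_{t-1}^2(\theta_{t-1}-c).\tag{3.3}$$

For $c\in\Theta$, and with $B$ the backshift operator, define the frozen series

$$e_t(c)=(1+cB)^{-1}y_t,\qquad x_t(c)=(1+\beta cB)^{-1}y_t,\qquad\phi_t(c)=(1+cB)^{-1}x_t(c).$$

They satisfy (3.2) with $c$ in place of $\theta_{t-1}$. They are absolutely summable filters of $\epsilon_t$, so on $\Xi_0$ they are bounded and obey (2.2). Writing $z=e^{i\omega}$ and using $z(1+\beta c\bar z)=z+\beta c$, we have

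$$E[\phi_{t-1}(c)e_t(c)]=\int_{-\pi}^{\pi}\frac{z\,g_y(\omega)}{(1+cz)(1+\beta cz)(1+c\bar z)}\,d\omega=-f(c,\beta).\tag{3.4}$$

We also need the positive continuous function

$$V(c)=E[\phi_t^2(c)]=\int_{-\pi}^{\pi}\frac{g_y(\omega)}{|(1+cz)(1+\beta cz)|^2}\,d\omega,\qquad c\in\Theta .$$

From now on, $f(c)$ stands for $f(c,\beta)$. Note that

$$cV(c)-f(c)=\int_{-\pi}^{\pi}\frac{\cos\omega+(1+\beta)c}{|(1+cz)(1+\beta cz)|^2}\,g_y(\omega)\,d\omega.\tag{3.5}$$

## 4. The convergence theorem

**Theorem 4.1** (Convergence theorem). *Assume (D1)–(D4). Let $\xi\in\Xi_0$ and $\beta\in[0,1]$ be any pair for which there are an integer $k^*\ge0$ and a number $0<K^*<1$ with*

$$|\theta_{t+k^*}|\le K^*\quad\text{for all }t\ge1.\tag{4.1}$$

*Then the following hold at $\xi$.*

(a) *The sequence*

$$\hat\theta_t=\Big[\sum_{s=1}^tV(\theta_{s+k^*})\Big]^{-1}\sum_{s=1}^t\big\{\theta_{s+k^*}V(\theta_{s+k^*})-f(\theta_{s+k^*})\big\}\tag{4.2}$$

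*satisfies $\theta_t-\hat\theta_t\to0$. In particular, $|\hat\theta_t|\le(1+K^*)/2$ from some index $t_0\ge1$ on.*

(b) *For $t>t_0$,*

$$\hat\theta_t=\hat\theta_{t-1}-\delta_tf(\hat\theta_{t-1},\beta)+\delta_t\gamma_t,\tag{4.3}$$

*where $\gamma_t\to0$, $\delta_t>0$, $\delta_t\to0$ and $\sum_{t>t_0}\delta_t=\infty$.*

(c) *The set $\Theta_0^\beta=\{\theta\in\Theta:f(\theta,\beta)=0\}$ is finite, hence compact, and $\theta_t$ converges to one of its points.*

By (3.5), the sequence (4.2) is the approximating sequence of [1]. The theorem of [1] assumes that (4.1) holds almost surely, with random $k^*$ and $K^*$. It follows by intersecting the event on which this is assumed with $\Xi_0$, which is the same for all $\beta$. Nothing is lost in the intersection, since (c) itself implies (4.1) for suitable $k^*$ and $K^*$. Part (c) is stronger than its counterpart in [1], where finiteness of $\Theta_0^\beta$ and existence of the limit are obtained only for ARMA data.

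### 4.1. Preliminary results

We use two textbook properties of the Poisson kernel

$$p_\theta(\omega)=\frac{1-\theta^2}{2\pi|1+\theta e^{i\omega}|^2},\qquad\theta\in\Theta;$$

see [10, Chapter 11]. All integrals are over $[-\pi,\pi]$.

1. If $h$ is holomorphic on a neighborhood of the closed unit disc, then $\int h(e^{i\omega})p_\theta(\omega)\,d\omega=h(-\theta)$.
2. If $G$ is continuous and $2\pi$-periodic, then $\int Gp_\theta\,d\omega$ tends to $G(\pi)$ as $\theta\uparrow1$ and to $G(0)$ as $\theta\downarrow-1$.

**Proposition 4.1.** *For every $\beta\in[0,1]$, the function $f$ is analytic on $\Theta$, and $\Theta_0^\beta$ is finite and nonempty.*

*Proof.* The integral in (3.4) is holomorphic in $c$ on the disc $|c|<1$, so $f$ is analytic. It therefore suffices to show that $f$ is positive near $1$ and negative near $-1$. Its zeros then exist, are isolated, and lie in a compact subinterval of $\Theta$.

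Put $h(z)=-(1-\beta\theta^2)z/(1+\beta\theta z)$. Then $h(-\theta)=\theta$. Also $|h|\le2$ on the unit circle, because $1-\beta\theta^2\le1-\beta^2\theta^2\le2(1-\beta|\theta|)$. By (3.4),

$$F(\theta):=\frac{(1-\theta^2)(1-\beta\theta^2)}{2\pi}f(\theta)=\int h(e^{i\omega})g_y(\omega)p_\theta(\omega)\,d\omega .$$

Property 1 gives, for any $\omega_0$,

$$|F(\theta)-\theta g_y(\omega_0)|\le2\int|g_y(\omega)-g_y(\omega_0)|\,p_\theta(\omega)\,d\omega .$$

Take $\omega_0=\pi$ and $\omega_0=0$ in turn. By property 2, $F(\theta)\to g_y(\pi)>0$ as $\theta\uparrow1$, and $F(\theta)\to-g_y(0)<0$ as $\theta\downarrow-1$. Since $F$ and $f$ have the same sign, the proof is complete. □

### 4.2. Proof of the convergence theorem

Fix $\xi$ and $\beta$ as in the theorem. From here on the argument is deterministic, and constants may depend on $\xi$ and $\beta$.

**Proposition 4.2.** *The sequences $\theta_t,e_t,x_t,\phi_t$ are bounded, and*

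$$0<\liminf_n P_n/n\le\limsup_n P_n/n<\infty.\tag{4.4}$$

*Proof.* Boundedness of $\theta_t$ follows from (4.1). For $t\ge k^*+2$ we have $|e_t|\le\sup_s|y_s|+K^*|e_{t-1}|$, so $e_t$ is bounded. The same reasoning applies to $x_t$ and then to $\phi_t$, which gives the upper bound in (4.4).

For the lower bound, (3.2) shows that

$$y_t=\phi_t+(1+\beta)\theta_{t-1}\phi_{t-1}+\beta\theta_{t-1}\theta_{t-2}\phi_{t-2},\qquad t\ge3.$$

The coefficients are bounded, so $\sum_{t=3}^{n-1}y_t^2$ is at most a constant times $\sum_{t=1}^{n-1}\phi_t^2=P_n$. By (2.2), $n^{-1}\sum_{t=3}^{n-1}y_t^2\to E[y_t^2]>0$. □

**Proposition 4.3.** *For each $c\in\Theta$ there are a constant $C>0$ and a sequence $r_n=o(n)$ such that, for all $1\le m<n$,*

$$\big|P_n(\theta_n-c)-P_m(\theta_m-c)+(n-m)f(c)\big|\le C\sum_{m<t<n}|\theta_t-c|+r_n.\tag{4.5}$$

*Proof.* Write $\|u\|=\sum_{t=m}^n|u_t|$ and $S=1+\sum_{m<t<n}|\theta_t-c|$. The constants implied by $O(\cdot)$ below do not depend on $m$ or $n$. Since $\theta_t$ is bounded, $\|\theta-c\|=O(S)$.

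The differences $\tilde e_t=e_t-e_t(c)$, $\tilde x_t=x_t-x_t(c)$ and $\tilde\phi_t=\phi_t-\phi_t(c)$ are bounded. By (3.2) they satisfy, for $t\ge2$,

$$\begin{aligned}
\tilde e_t+c\,\tilde e_{t-1}&=(c-\theta_{t-1})e_{t-1},\\
\tilde x_t+\beta c\,\tilde x_{t-1}&=\beta(c-\theta_{t-1})x_{t-1},\\
\tilde\phi_t+c\,\tilde\phi_{t-1}&=(c-\theta_{t-1})\phi_{t-1}+\tilde x_t .
\end{aligned}$$

For any sequence $u_t$ and any $|a|<1$, the triangle inequality gives

$$(1-|a|)\|u\|\le|u_m|+\sum_{t=m+1}^n|u_t+au_{t-1}|.$$

Applying this to the three equations in order, and using Proposition 4.2, we find that $\|\tilde e\|$, $\|\tilde x\|$ and $\|\tilde\phi\|$ are $O(S)$.

Now sum (3.3) over $m<t\le n$ and substitute

$$\phi_{t-1}e_t=\phi_{t-1}(c)e_t(c)+\phi_{t-1}(c)\tilde e_t+\tilde\phi_{t-1}e_t .$$

The result is that, for some constant $C>0$,

$$\Big|P_n(\theta_n-c)-P_m(\theta_m-c)-\sum_{t=m+1}^n\phi_{t-1}(c)e_t(c)\Big|\le CS.$$

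The sum on the left equals $A_n-A_m-(n-m)f(c)$, where

$$A_n=\sum_{t=1}^n\{\phi_{t-1}(c)e_t(c)+f(c)\}.$$

By (2.2) and (3.4), $A_n=o(n)$. Hence (4.5) holds with $r_n=C+2\max_{j\le n}|A_j|=o(n)$. □

We now prove the three parts of Theorem 4.1, starting with the last.

*Proof of* (c). Finiteness of $\Theta_0^\beta$ is Proposition 4.1. Suppose that $\liminf\theta_t<\limsup\theta_t$. Both numbers lie in $[-K^*,K^*]$, so we can choose $c\in\Theta$ strictly between them with $f(c)\neq0$. Take $C$ and $r_n$ from Proposition 4.3. Then take $\eta>0$ so small that $C\eta\le|f(c)|$ and that $c\pm\eta$ also lie strictly between the lower and upper limits.

Let $w_t=(\theta_t-c)\operatorname{sgn}f(c)$. Each of the inequalities $w_t\le0$ and $w_t\ge\eta$ holds infinitely often. Hence there are pairs $m<n$, with $n$ arbitrarily large, such that

$$w_m\le0,\qquad w_n\ge\eta,\qquad 0<w_t<\eta\quad\text{for }m<t<n.$$

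For any such pair, (4.5) gives

$$\eta P_n\le P_nw_n-P_mw_m\le(n-m)\big(C\eta-|f(c)|\big)+r_n\le r_n .$$

Since $r_n=o(n)$, this contradicts (4.4). Thus $\theta_t$ has a limit $\theta_\infty\in[-K^*,K^*]$.

Apply (4.5) once more, with $c=\theta_\infty$ and $m=1$, and with the corresponding $C$ and $r_n$. As $P_1=0$ and $P_n=O(n)$,

$$(n-1)|f(\theta_\infty)|\le P_n|\theta_n-\theta_\infty|+C\sum_{1<t<n}|\theta_t-\theta_\infty|+r_n=o(n).$$

Therefore $f(\theta_\infty)=0$. □

*Proof of* (a). By (c) and continuity, the terms of the two sums in (4.2) converge to $V(\theta_\infty)>0$ and to $\theta_\infty V(\theta_\infty)$, respectively. Their Cesàro means have the same limits, so $\hat\theta_t\to\theta_\infty$. Both assertions follow, since $|\theta_\infty|\le K^*<(1+K^*)/2$. □

*Proof of* (b). Write $\tau_t=\theta_{t+k^*}$ and set $\delta_t=1/\sum_{s=1}^tV(\tau_s)>0$. Then $t\delta_t\to1/V(\theta_\infty)$, so $\delta_t\to0$ and $\sum\delta_t=\infty$. By (4.2),

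$$\delta_t^{-1}\hat\theta_t=\big(\delta_t^{-1}-V(\tau_t)\big)\hat\theta_{t-1}+\tau_tV(\tau_t)-f(\tau_t).$$

For $t>t_0$ we have $\hat\theta_{t-1}\in\Theta$, and this identity is (4.3) with

$$\gamma_t=f(\hat\theta_{t-1})-f(\tau_t)+(\tau_t-\hat\theta_{t-1})V(\tau_t).$$

Since $\tau_t$ and $\hat\theta_{t-1}$ both tend to $\theta_\infty\in\Theta$, we get $\gamma_t\to0$. □

## 5. Discussion

The proof in [1] takes nine propositions and five lemmas. Several of its components have no counterpart above:

- The expansions of the adaptive filters with random coefficients, their truncation, and the shifting of time indices needed to make those coefficients predictable (Lemmas 4.1–4.5 and Proposition 4.8 there). Our strong law concerns only constant coefficients, which is also why one null set serves for every $\beta$.
- The limit theorem for martingale transforms and its consequences (Propositions 4.1–4.3 there). Linear growth of $P_n$ comes instead from solving the filter equations for $y_t$.
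- The Robbins-Monro convergence theorem (Proposition 4.6 there), which is quoted from [3].
- The residue calculation for ARMA spectra (Proposition 4.5 there). Analyticity gives finiteness of the zero set for every spectrum allowed by (D2).

Some elements come from [1]. Identity (3.3) is a recentered version of the regression form of the estimate given there. The plan of confining the zeros of $f$ through its signs near $\pm1$, and the algebra in the proof of (b), are also due to Cantor and Findley.

The general ideas have earlier sources too. Comparison with a system whose parameter is frozen underlies Ljung's ODE method [8]. Excluding repeated crossings against the drift is a classical device for scalar recursions; see Hill, Lane and Sudderth [6] and Pemantle [9, Lemma 2.6] for martingale-difference noise. Kulkarni and Horn [7] and Chen [2] analyze stochastic approximation one sample path at a time. Tadić [11] uses analyticity, through the Łojasiewicz inequality, to obtain a single limit point for stochastic gradient algorithms. His applications include recursive prediction error estimation of ARMA models, the analogue of $\beta=1$, in a Markovian setting with prescribed gains. What we add is the inequality (4.5), which lets the crossing argument be applied directly to $P_t(\theta_t-c)$. The increments of this quantity do not involve the random gain $P_t^{-1}$, so an unweighted strong law with no rate is enough.

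As in [1], the stability condition (4.1) is a hypothesis, and we have not examined when it holds. The crossing argument relies on the order of the real line, so it does not apply as it stands to models with several coefficients.
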